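# The Cheapest Way to Save $s$ Multiplications in a Matrix Product Costs $2s+(6+o(1))(2s)^{5/6}$ Extra Naive Additions

Claude

*Autonomous unpublished manuscript*

## Abstract

Strassen's algorithm saves one multiplication at the price of 14 extra additions. For $3\times3$ matrices, Mårtensson, Stankovski Wagner and Stapleton gave a rank 23 scheme that uses 59 additions when intermediate sums are reused, and 110 in naive form, where every sum is formed separately. We ask how many naive additions a bilinear scheme must pay for a given number of saved multiplications, when the matrices may be large.

We show that the minimum price of saving $s$ multiplications is $2s+(6+o(1))(2s)^{5/6}$ as $s\to\infty$. The lower bound holds for all dimensions and fields. It is attained with coefficients $0,\pm1$ for $n\times n$ matrices whenever $s\le(1/2-\varepsilon)n^3$. We also construct schemes of rank $O(n^{2.772})$ with $(3+o(1))n^3$ naive additions, which is optimal for rank $o(n^3)$. Recursive Strassen has a higher rank and uses $\Theta(n^{\log_2 12})$ naive additions. Finally, we show that the second-order term of the price jumps by a power of $n$ at rank $n^3/3$.

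## 1 Introduction

The schoolbook product of an $n\times m$ matrix and an $m\times p$ matrix takes $nmp$ multiplications and $n(m-1)p$ additions. Strassen [Str69] saved one multiplication for $2\times2$ matrices, and Laderman [Lad76] saved four for $3\times3$ matrices.

The additions of such a scheme, subtractions included, can be counted in two ways. The *reduced* count allows intermediate sums to be reused, and the *naive* count does not. The rank 23 scheme of Mårtensson, Stankovski Wagner and Stapleton [MSS26] has naive count 110 and reduced count 59. The record for the reduced count has since fallen to 55 [KI26, Sid26]. Smirnov's scheme [Smi13] has naive count 84. Tomar, Rousseau and Rudich [TRR26] proved this optimal for rank 23 over $\mathbb F_2$ and $\mathbb Z$, while Perminov [Per26] reached 83 with rational coefficients.

Less is known about the naive count for large matrices. Jukna [Juk10] proved a cubic lower bound on the number of wires in depth-two circuits for matrix multiplication, even with arbitrary gates. Recursive Strassen has naive count $\Theta(n^{\log_212})$, where $\log_212>3.58$. Pan's trilinear aggregation [Pan78, Pan14] gives ranks $n^3/2+O(n^2)$ and $n^3/3+O(n^2)$. However, in his basic identity for two products, every entry already occurs in about twice as many products as in the schoolbook algorithm.

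In this work we determine the price of a saved multiplication. We write a *scheme* of rank $r$ over a field as
$$\sum_{i,j,k}a_{ij}b_{jk}c_{ki}=\sum_{t=1}^r u_t(a)\,v_t(b)\,w_t(c),$$
with nonzero linear forms $u_t,v_t,w_t$. The coefficient of $c_{ki}$ is entry $(i,k)$ of the result, and we call the $r$ terms *products*. The *weight* $W$ is the total number of nonzero coefficients in the forms. The naive count is $W-2r-np$; multiplications by constants are not counted.

Define the *saving* $s=nmp-r$ and the *excess* $E=W-3nmp$. Then
$$\text{naive count}=n(m-1)p+2s+E. \tag{1}$$
Strassen's scheme has $(s,E)=(1,12)$, and the scheme of [MSS26] has $(s,E)=(4,84)$. An elementary rank argument gives $E\ge0$, so each saved multiplication costs at least two additions. It turns out that two is the true asymptotic price, and we also find the next term.

**Theorem 1.** *For all dimensions and fields, every scheme with saving $s\ge1$ satisfies*
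$$E\ge(6-o(1))(2s)^{5/6},$$
*where $o(1)$ depends only on $s$ and tends to zero as $s\to\infty$. Conversely, fix $\varepsilon>0$ and let $s\to\infty$ with $s\le(1/2-\varepsilon)n^3$. Then there are $n\times n$ schemes with coefficients $0,\pm1$, saving exactly $s$, and $E=(6+o(1))(2s)^{5/6}$.*

The extremal scheme is specified in Table 1. For $16\times16$ matrices it has rank 3040 and naive count 13440. Two levels of Strassen followed by the schoolbook algorithm give rank 3136 and naive count 21120.

The price of two additions persists even below Strassen's exponent.

**Theorem 2.** *There are $n\times n$ schemes with integer coefficients and rank at most $n^{\log_2(4+2\sqrt2)+o(1)}=O(n^{2.772})$ whose naive count is $(3+o(1))n^3$. This count holds even if a coefficient $z$ is charged as $|z|$ terms. Over any field, rank $o(n^3)$ requires a naive count of at least $(3-o(1))n^3$.*

By Theorem 1, saving a constant fraction of the $n^3$ multiplications forces $E=\Omega(n^{5/2})$. This order of excess is attainable down to Pan's rank $n^3/3$, and no further.

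**Theorem 3.** *The following hold for $n\times n$ schemes over any field.*

*(a) There are schemes with $r\le n^3/3+O(n^{5/2})$ and $E=O(n^{5/2})$.*

*(b) For fixed $\varepsilon>0$, if $r\le(1/3-\varepsilon)n^3$ then $E=\Omega(n^{5/2+1/42})$.*

*(c) If $r\le n^3/2$ then $E=\Omega(n^4/\sqrt r)$.*

Our constructions use Pan's method of aggregating products and subtracting the cross terms. Pan also derived exponents below 2.67 from exact aggregation [Pan81], and Solomonik and Bläser [SB26] recently aggregated tensor contractions to multiply several pairs of matrices at once. We claim no novelty for aggregation itself. What we add is a choice and analysis of index patterns that makes the corrections negligible in weight.

The recursion on batches of products is Schönhage's [Sch81]. Alman and Vassilevska Williams [AV26] exploit the sparsity of his identity for a different purpose, computing selected entries of a thin product. Our lower bounds use the Loomis–Whitney inequality [LW49] and sampling arguments in the style of Katz and Trevisan [KT00].

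The results are asymptotic and concern the naive count in the standard basis. They do not change the $3\times3$ records, and we do not know the best exponent in Theorem 2.

| Product | Taken for | Number | Weight of each |
|---|---|---|---|
| $(a_{1234}+a_{4561})(b_{3456}+b_{6123})(c_{5612}+c_{2345})$ | each pair $\{x,x'\}$ with $x\ne x'$ | $(q^6-q^3)/2$ | $6$ |
| $-a_{4561}\,(\sum_{x_3}b_{3456})(\sum_{x_2}c_{5612})$ | each $(x_1,x_4,x_5,x_6)$ | $q^4$ | $2q+1$ |
| $-(\sum_{x_4}a_{1234})\,b_{6123}\,(\sum_{x_5}c_{5612})$ | each $(x_1,x_2,x_3,x_6)$ | $q^4$ | $2q+1$ |
| $-(\sum_{x_1}a_{1234})(\sum_{x_6}b_{3456})\,c_{2345}$ | each $(x_2,x_3,x_4,x_5)$ | $q^4$ | $2q+1$ |
| $a_{1234}\,b_{3456}\,c_{5612}$ | each $x=x'$, four times | $4q^3$ | $3$ |

**Table 1.** A scheme for $q^2\times q^2$ matrices. Here $x=(x_1,\dots,x_6)\in\{1,\dots,q\}^6$ and $x'=(x_4,x_5,x_6,x_1,x_2,x_3)$. The symbol $a_{4561}$ denotes the variable $a$ with first index $(x_4,x_5)$ and second index $(x_6,x_1)$, and similarly for the others.

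## 2 The Algorithms

### 2.1 The Upper Bound in Theorem 1

We first verify Table 1. Write $a,b,c$ for $a_{1234},b_{3456},c_{5612}$, and $a',b',c'$ for the same variables evaluated at $x'$. The map $x\mapsto x'$ is an involution. The product $(a+a')(b+b')(c+c')$ is the sum of
$$abc+a'bc+ab'c+abc'$$
and the same expression at $x'$. Hence the first and last rows together give the sum of this expression over all $x$. The three middle rows subtract $\sum_xa'bc$, $\sum_xab'c$ and $\sum_xabc'$. What remains is $\sum_xabc$, the matrix product.

Adding up the rows, the saving and excess are
$$s(q)=\tfrac12(q^6-6q^4-7q^3),\qquad E(q)=6q^5+3q^4+9q^3 .$$
The saving is positive and increasing for $q\ge3$, and $s(q+1)-s(q)=O(q^5)$.

Given a large $s$, take the largest $q_1$ with $s(q_1)\le s$. The remainder is $O(s^{5/6})$. If it is at least $s(3)$, treat it in the same way with a second value $q_2$. The remainder is now $O(s^{25/36})$, and we save it with that many copies of Strassen's scheme.

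We apply these schemes to disjoint boxes in the cube of triples $(i,j,k)$, and use one schoolbook product for every other triple. The boxes fit. The first has side $(1+o(1))(2s)^{1/3}$, so it leaves a free cube of side $\Omega(n)$. The second has side $o(n)$, and there are $o(n^3)$ boxes of side 2.

Savings and excesses add. The saving is therefore exactly $s$, and the excess is $E(q_1)+O(s^{25/36})=(6+o(1))(2s)^{5/6}$. ∎

### 2.2 Aggregating Several Products

Let $N=q^g$. For $\alpha=1,\dots,F$, let $(I_\alpha,J_\alpha,K_\alpha)$ be a partition of $3g$ positions into parts of size $g$. For a triple $(\alpha,\beta,\gamma)$, let $D_{\alpha\beta\gamma}$ be the set of positions that lie in at least two of $K_\alpha,I_\beta,J_\gamma$.

**Lemma 1.** *There is a scheme for $F$ independent $N\times N$ products, with variables $a^\alpha,b^\alpha,c^\alpha$, that consists of the following.*

- *There are $N^3$ main products, and each variable occurs in $N$ of them.*
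- *For each $(\alpha,\beta,\gamma)$ not all equal, there are $N^3q^{-|D|}$ corrections, where $D=D_{\alpha\beta\gamma}$. They involve only $a^\alpha$, $b^\beta$ and $c^\gamma$. Each such variable occurs in $Nq^{-|D\cap K_\alpha|}$, $Nq^{-|D\cap I_\beta|}$ and $Nq^{-|D\cap J_\gamma|}$ of them, respectively.*

*The coefficients are integers, and they are $0,\pm1$ if $K_\alpha\cap I_\beta\cap J_\gamma$ is always empty.*

*Proof.* For $x\in\{1,\dots,q\}^{3g}$, let $i,j,k$ be the restrictions of $x$ to $I_\alpha,J_\alpha,K_\alpha$. Put $a^\alpha(x)=a^\alpha_{ij}$, $b^\alpha(x)=b^\alpha_{jk}$ and $c^\alpha(x)=c^\alpha_{ki}$. The main products are
$$\Big(\sum_\alpha a^\alpha(x)\Big)\Big(\sum_\beta b^\beta(x)\Big)\Big(\sum_\gamma c^\gamma(x)\Big).$$
We must subtract each cross term $\sum_xa^\alpha(x)b^\beta(x)c^\gamma(x)$. Its three factors ignore the positions in $K_\alpha$, $I_\beta$ and $J_\gamma$, respectively. A position in $D$ is thus read by at most one factor. The sum over that position moves inside that factor, or becomes a scalar $q$ if no factor reads it.

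One product remains for each assignment to the positions outside $D$. A variable of $a^\alpha$ fixes all these positions except those in $K_\alpha\setminus D$, which gives its number of occurrences. The other two letters are symmetric. ∎

*Proof of Theorem 3(a).* Take $g=2$ and $F=3$. Let the six positions be the bijections $\sigma$ from $\{1,2,3\}$ to the letters $\{I,J,K\}$, and put $\sigma$ in part $\sigma(\alpha)$ of partition $\alpha$. Two parts with different letters from different partitions always meet. Hence, in each of the 24 cross terms, $D$ meets all of $K_\alpha,I_\beta,J_\gamma$.

Lemma 1 now gives three $q^2\times q^2$ products with rank at most $q^6+24q^5$ and weight at most $9q^6+72q^5$. Pad $n$ to $3q^2=n+O(\sqrt n)$, and compute the 27 block products in nine batches of three. The rank is at most $n^3/3+O(n^{5/2})$ and the weight is at most $3n^3+O(n^{5/2})$. ∎

### 2.3 Proof of Theorem 2

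The lower bound follows from (1) and $E\ge0$, which is part of Lemma 2 below. For the upper bound, let $q=2$, let $g$ be large and even, and put $\tau=4+2\sqrt2$.

**The partitions.** Split the positions into groups $G_1,G_2,G_3$ of size $g$. Choose subsets $X_\alpha\subset G_1$, $Y_\alpha\subset G_2$ and $Z_\alpha\subset G_3$ of size $g/2$, uniformly and independently. Set
$$I_\alpha=X_\alpha\cup(G_3\setminus Z_\alpha),\quad J_\alpha=Y_\alpha\cup(G_1\setminus X_\alpha),\quad K_\alpha=Z_\alpha\cup(G_2\setminus Y_\alpha).$$
No position lies in all of $K_\alpha,I_\beta,J_\gamma$. The set $D_{\alpha\beta\gamma}$ is the disjoint union of $X_\beta\setminus X_\gamma$, $Y_\gamma\setminus Y_\alpha$ and $Z_\alpha\setminus Z_\beta$. By Lemma 1, the total number of products containing a given variable of $a^\alpha$ is
$$N\Big(1+\sum_{\beta\ne\alpha}2^{-|Z_\alpha\setminus Z_\beta|}\Big)\Big(1+\sum_{\gamma\ne\alpha}2^{-|Y_\gamma\setminus Y_\alpha|}\Big), \tag{2}$$
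and similarly for $b^\alpha$ and $c^\alpha$.

Sets of equal size satisfy $|X\setminus X'|=|X\triangle X'|/2$. Summing $2^{-|X\triangle X'|/2}$ over all subsets $X'$ of $G_1$ shows that, for $\alpha\ne\beta$,
$$\mathbb E\,2^{-|X_\alpha\setminus X_\beta|}\le\frac{(1+2^{-1/2})^g}{\binom g{g/2}}\le(g+1)(\tau/8)^g=:\rho .$$

Let $F=\lfloor1/(48g^2\rho)\rfloor$ and draw $2F$ partitions. For each $\alpha$ there are three sums of the kind appearing in (2), one for each of $X,Y,Z$. Their total has expectation at most $6F\rho\le1/(8g^2)$, so it exceeds $g^{-2}$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ this happens for at most $F$ values of $\alpha$.

The three groups are independent. The sum of $2^{-|D_{\alpha\beta\gamma}|}$ over all cross terms therefore has expectation at most $3(2F\rho)^2+(2F\rho)^3<1/4$. With probability at least $3/4$ it is at most 1.

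We can thus keep $F$ partitions that give a scheme $S_1$ for $F$ products of size $N$, with rank $R\le2N^3$. Define the *load* of a variable as the sum of the absolute values of its coefficients. By (2), every load in $S_1$ is at most $N(1+g^{-2})^2$.

**The recursion.** Let $S_l$ compute $F$ products of size $N^l$. To form $S_{l+1}$, apply $S_1$ to blocks of size $N^l$, and compute the $R$ block products with $\lceil R/F\rceil$ copies of $S_l$. Unused variables are set to zero. Loads are submultiplicative, so $S_l$ has loads at most $N^l(1+g^{-2})^{2l}$. Its rank is at most $R\lceil R/F\rceil^{l-1}$, and $\lceil R/F\rceil=O(g^3\tau^g)$.

Given $n$, take $g=2\lceil\sqrt{\log_2n}\rceil$ and $l=\lfloor\log_Nn\rfloor-1\le g$. Pad $n$ to $hN^l$, where $h=\lceil n/N^l\rceil\le N^2$. Then $hN^l\le(1+1/N)n$. Use the schoolbook algorithm on the $h\times h$ block matrices, with a copy of $S_l$ for each block product. The rank is at most
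$$2N^9\cdot O(g^3\tau^g)^l\le n^{\log_2\tau+o(1)}.$$
Every load is at most $hN^l(1+g^{-2})^{2l}=(1+o(1))n$. The naive count, with coefficients charged by absolute value, is at most the sum of the $3n^2$ loads. ∎

## 3 The Structure of Sparse Schemes

Fix any scheme over any field, and regard the three index sets as disjoint. A triple $x=(i_x,j_x,k_x)$ has three variables $a_x,b_x,c_x$, those of its schoolbook product. An *occurrence* is a product together with a variable that it contains.

Let $e(\xi)$ be the number of occurrences of a variable $\xi$ minus its number in the schoolbook scheme, so that $\sum_\xi e(\xi)=E$. Let $L_b(a_{ij})$ be the span of the forms $v_t$ of the products containing $a_{ij}$, after deleting from them all variables that share an index with $a_{ij}$. Define $L_c(a_{ij})$ from the forms $w_t$ in the same way. The variables $b_{jk}$ and $c_{ki}$ likewise have two such spaces each.

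**Lemma 2.** *The dimensions of the two spaces of a variable $\xi$ add up to at most $e(\xi)$. In particular $e(\xi)\ge0$.*

*Proof.* By symmetry let $\xi=a_{ij}$. Let $S$ be the set of products containing it, with coefficients $\lambda_t$. Then
$$\sum_{t\in S}\lambda_tv_tw_t=\sum_{k=1}^pb_{jk}c_{ki}. \tag{3}$$
Associate with each $b$-variable its vector of coefficients in $(\lambda_tv_t)_{t\in S}$, and with each $c$-variable its vector in $(w_t)_{t\in S}$. By (3), the dot product of a $b$-vector and a $c$-vector is 1 for the pairs $(b_{jk},c_{ki})$ and 0 otherwise.

The $p$ vectors of the $b_{jk}$ are therefore independent modulo the other $b$-vectors. Hence all $b$-vectors together span a space of dimension $p+\dim L_b(\xi)$. This space is orthogonal to the vectors of the $c$-variables without index $i$, which span a space of dimension $\dim L_c(\xi)$. The two dimensions add up to at most $|S|=p+e(\xi)$. ∎

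A product *owns* a triple $x$ if it contains $a_x,b_x,c_x$ and no other variable having one of the indices of $x$. Two triples owned by the same product differ in all three indices.

**Lemma 3.** *At most $12E$ triples have no owner.*

*Proof.* Fix $j$, and let $E_j$ be the sum of $e(\xi)$ over the variables with index $j$. After all other $a$- and $b$-variables are set to zero, the forms $u_tv_t$ span the $np$ monomials $a_{ij}b_{jk}$. A nonzero term of a nonzero maximal minor gives distinct products $t_j(i,k)$, where $t_j(i,k)$ contains $a_{ij}$ and $b_{jk}$.

Call a product *simple at $j$* if it is some $t_j(i,k)$ and contains no further variable with index $j$. The variables with index $j$ have $2np+E_j$ occurrences, and we have just selected $2np$ of them. So at most $E_j$ of the products $t_j(i,k)$ are not simple at $j$. It follows that at most $3E_j$ of these occurrences lie in products that are not simple at $j$.

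Do the same for every index $i$ and $k$. Call an occurrence *irregular* if its product fails to be simple at one of the two indices of its variable. Every variable has two indices, so there are at most $6E$ irregular occurrences.

Suppose $a_{ij}$ has $d$ irregular occurrences. Keep only the variables $b_{jk}$ and $c_{k'i}$ in (3), and read the result as an identity of $p\times p$ matrices. A regular occurrence contributes a single nonzero entry. Different regular occurrences use different rows and different columns. Their sum $\Pi$ satisfies $\operatorname{rank}(\mathrm{Id}-\Pi)\le d$.

Let $Z=\{k:\Pi_{kk}=0\}$. On $Z$, the nonzero entries of $\Pi$ form disjoint directed paths and cycles, without loops. Deleting one vertex from each cycle leaves at least $|Z|/2$ indices. On these, $\mathrm{Id}-\Pi$ is unitriangular after reordering. Hence $|Z|\le2d$.

For $k\notin Z$, the product $t_j(i,k)$ contains $a_{ij},b_{jk},c_{ki}$ and is simple at $i$ and $j$. It owns $(i,j,k)$ unless its occurrence of $b_{jk}$ is irregular. Different triples give different occurrences in this way. So the number of triples without an owner is at most twice the number of irregular occurrences. ∎

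Assign each owned triple to one of its owners, and let $\mu_t$ be the number of triples assigned to $t$. Distinct triples assigned to the same product are *partners*. A product is *pure* if it contains only variables of its assigned triples. The assigned triples account for at least $3(nmp-12E)$ of the $3nmp+E$ occurrences. Therefore
$$\text{at most }37E\text{ products are impure},\qquad\text{and}\qquad s\le12E+\sum_{\mu_t\ge2}(\mu_t-1). \tag{4}$$

For $x$ assigned to $t$, let $v_x$ be $v_t$ with its $b_x$ term deleted. By the definition of ownership,
$$v_x\in L_b(a_x)\cap L_b(c_x). \tag{5}$$

Next we show that products with many triples are expensive.

**Lemma 4.** *For every integer $M\ge2$, the number of triples assigned to products with $\mu_t\ge M$ is $O(E+(E^2/M)^{3/5})$, with an absolute constant.*

*Proof.* We use the following sampling fact. Select each member of a family of vectors of rank $d$ independently with probability $\theta$. Then the expected number of members outside the span of the selected ones is at most $d/\theta$. To see this, reveal the members in order, and call one *new* if it lies outside the span of those selected before it. Each new member is selected with probability $\theta$, and at most $d$ new members are selected. Every member outside the final span is new.

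Let $\Gamma$ be the set of triples in question and $T=|\Gamma|$. If $T>0$ then some $v_x$ is nonzero, so $E>0$ by (5) and Lemma 2. We may assume $T\ge2000E>0$. Put $\theta=100E/T\le1/20$.

**Step 1: few generators.** Form random sets $J_0$ and $K_0$ by selecting each index $j$ and each index $k$ independently with probability $\theta$. Call $z\in\Gamma$ a *generator* if $j_z\in J_0$ and $k_z\in K_0$. Discard triples from $\Gamma$ in three rounds.

1. Discard $x$ unless $v_x$ is spanned by the $v_z$ with $z\in\Gamma$, $c_z=c_x$ and $j_z\in J_0$.
2. Discard $x$ unless $v_x$ is spanned by the $v_z$ with $a_z=a_x$ and $k_z\in K_0$, where $z$ survived the first round.
3. Discard all triples of any product that has lost at least half of its triples.

By (5), Lemma 2 and the sampling fact, the first two rounds discard at most $E/\theta$ triples in expectation. The third round at most doubles this number. By Markov's inequality, we can fix $J_0,K_0$ so that at most $0.06T$ triples are discarded and there are at most $3\theta^2T$ generators.

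For every survivor $x$, the vector $v_x$ is spanned by vectors $v_z$ of generators with $i_z=i_x$. Moreover, $x$ has at least $\lfloor M/2\rfloor\ge M/3$ surviving partners.

**Step 2: few variables.** Let $\pi=\min(1,3/M)$. Form independent random sets $I_1,I_2$, each selecting every index $i$ independently with probability $\pi$. Call a variable $b$ *hit* if there are surviving partners $x,y$ with $b_x=b$, $i_x\in I_1$ and $i_y\in I_2$.

Let $n_b$ be the number of survivors with $b_x=b$. They have distinct indices $i$, and so do the partners of any one of them. Hence $b$ is hit with probability at least
$$\big(1-(1-\pi)^{n_b}\big)\big(1-(1-\pi)^{M/3}\big)\ge\tfrac13\min(1,\pi n_b).$$

For such $x$ and $y$, the vector $v_x-v_y$ has support exactly $\{b_x,b_y\}$. A basis chosen among these differences covers every hit variable, so the number of hit variables is at most twice their rank. The differences are spanned by the vectors of the generators with $i_z\in I_1\cup I_2$. The expected number of those generators is at most $6\pi\theta^2T$. Thus
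$$\sum_b\min(1,\pi n_b)\le36\pi\theta^2T .$$
The variables with $\pi n_b<1$ account for at most $36\theta^2T\le0.09T$ survivors. The remaining $b$-variables number at most $36\pi\theta^2T$, and they account for at least $0.85T$ triples of $\Gamma$.

**Step 3.** The same conclusion holds for the letters $a$ and $c$. So $\Gamma$ has a subset of size at least $T/2$ whose three projections each have size at most $36\pi\theta^2T=O(E^2/(MT))$. The Loomis–Whitney inequality bounds the squared size of a set of triples by the product of the sizes of its three projections. This gives $T^{2/3}=O(E^2/(MT))$, as required. ∎

An ordered pair of partners $(x,y)$ gives six *cross pairs*:
$$(a_x,b_y),\ (c_x,b_y),\ (a_x,c_y),\ (b_x,c_y),\ (b_x,a_y),\ (c_x,a_y).$$
We bound the number of distinct cross pairs from both sides.

**Lemma 5.** *The pure products with $\mu_t\le M$ give at most $ME$ distinct cross pairs.*

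*Proof.* Fix a variable $a$. By purity, the variables $b$ for which $(a,b)$ is such a cross pair form the union of the supports of the corresponding vectors $v_x$ with $a_x=a$. These vectors lie in $L_b(a)$ and have at most $M$ entries each. A basis chosen among them covers the union, which therefore has size at most $M\dim L_b(a)$. Sum over all variables and letters, and use Lemma 2. ∎

We write $H$ for Shannon entropy. Let $(x,y)$ be any random ordered pair of partners. Either triple, together with one index of the other, determines both. So $(a_x,b_y)$ and $(c_x,b_y)$ together determine $(x,y)$, and each of them determines $(i_x,b_y)$. Submodularity gives
$$H(a_x,b_y)+H(c_x,b_y)\ge H(x,y)+H(b_y)+H(i_x\mid b_y). \tag{6}$$

**Lemma 6.** *Let $\mathcal Q$ be a set of ordered pairs of partners that gives $P$ distinct cross pairs. Suppose that every value of $(b_x,b_y)$ taken on $\mathcal Q$ is taken at least $\kappa$ times. Then $\kappa|\mathcal Q|^5\le(P/6)^6$.*

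*Proof.* We may assume that $\mathcal Q$ is nonempty. Take $(x,y)$ uniform in $\mathcal Q$, and add (6) to its two cyclic versions. By the inequality of arithmetic and geometric means, the left side is at most $6\log(P/6)$. On the right side we use three facts.

- We have $H(a_y)+H(b_y)+H(c_y)\ge2H(y)$, the entropy form of the Loomis–Whitney inequality.
- Both $H(j_x\mid c_y)$ and $H(k_x\mid a_y)$ are at least $H(x\mid y)$, as we see by conditioning on all of $y$.
- We have $H(i_x\mid b_y)\ge H(i_x\mid b_x,b_y)=H(x,y\mid b_x,b_y)\ge\log\kappa$.

The right side is therefore at least
$$3H(x,y)+2H(y)+2H(x\mid y)+\log\kappa=5\log|\mathcal Q|+\log\kappa. \qquad ∎$$

## 4 The Lower Bounds

### 4.1 The Lower Bound in Theorem 1

To obtain the exact constant we must remove the factor $M$ from Lemma 5. We do so by discarding a small number of products.

Fix $0<\varepsilon<1/4$. Since $6\cdot2^{5/6}<11$, we may assume $E\le11s^{5/6}$. The constants $M,\kappa,\theta,h$ below depend only on $\varepsilon$. Define the *gain* of a set of products as the sum of $\mu_t-1$ over the set.

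By Lemma 4, choose $M$ so that the products with $\mu_t\ge M$ have at most $\varepsilon s+O(E)$ triples. Let $\mathcal T$ be the set of pure products with $2\le\mu_t<M$. By (4), its gain is at least $(1-\varepsilon)s-O(ME)=(1-\varepsilon-o(1))s$. By Lemma 5, it gives at most $ME$ cross pairs.

**Removing frequent pairs with the same letter.** Delete from $\mathcal T$ every product containing two variables with the same letter that occur together in at least $\kappa$ products of $\mathcal T$. Call the result $\mathcal T_1$.

To bound the loss, apply Lemma 6 to the partners $(x,y)$ in $\mathcal T$ for which $b_x$ and $b_y$ occur together at least $\kappa$ times. There are at most $(ME)^{6/5}\kappa^{-1/5}$ such pairs, and the same holds for the other two letters. The gain thus drops by at most $3M(ME)^{6/5}\kappa^{-1/5}$. Since $E^{6/5}=O(s)$, we can choose $\kappa$ so that this is at most $\varepsilon s$.

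**Removing rare cross pairs.** Let $\theta=\varepsilon/M$, and choose $h$ with $(1-\theta^M)^{h/(M\kappa)}\le\varepsilon$. Call a cross pair *heavy* if at least $h$ products of $\mathcal T_1$ give it. Let $\mathcal T_2$ consist of the products in $\mathcal T_1$ whose cross pairs are all heavy. This deletes at most $hME$ products, whose gain is at most $hM^2E=o(s)$. For large $s$, the gain of $\mathcal T_2$ is therefore at least $(1-3\varepsilon)s$.

**Counting heavy pairs.** Let $(a,b)$ be heavy. At least $h$ products of $\mathcal T_1$ give a vector $v_x\in L_b(a)$ that contains $b$. Each vector has fewer than $M$ variables, and any variable other than $b$ lies in fewer than $\kappa$ of them. We can thus greedily select at least $h/(M\kappa)$ of these vectors whose supports meet pairwise only in $b$.

Mark every variable independently with probability $\theta$. With probability at least $1-\varepsilon$, one of the selected vectors has all its variables other than $b$ marked. In that case
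$$b\in L_b(a)+\operatorname{span}\{b':b'\text{ is marked and }(a,b')\text{ is a cross pair of }\mathcal T\}.$$
Distinct variables are linearly independent. For fixed $a$, the number of $b$ with this property is therefore at most $\dim L_b(a)$ plus the number of such $b'$.

Let $P$ be the number of heavy pairs. Sum over all variables and letters and take expectations. Lemmas 2 and 5 give
$$(1-\varepsilon)P\le E+\theta ME=(1+\varepsilon)E .$$

**Conclusion.** The number of ordered pairs of partners in $\mathcal T_2$ is
$$\sum_{t\in\mathcal T_2}\mu_t(\mu_t-1)\ge2(1-3\varepsilon)s .$$
All their cross pairs are heavy. Lemma 6, with 1 in place of $\kappa$, gives $P\ge6\,(2(1-3\varepsilon)s)^{5/6}$. Hence, once $s$ exceeds a bound depending only on $\varepsilon$,
$$E\ge\frac{1-\varepsilon}{1+\varepsilon}\,(1-3\varepsilon)^{5/6}\cdot6\,(2s)^{5/6}.$$
Since $\varepsilon$ was arbitrary, Theorem 1 follows. ∎

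### 4.2 The Lower Bounds in Theorem 3

*Proof of (c).* Let $M=\lfloor n^3/(2r)\rfloor+1\ge2$. The products with $\mu_t<M$ have at most $n^3/2$ triples. Lemmas 3 and 4 give $n^3=O(E+(E^2/M)^{3/5})$. So either $E=\Omega(n^3)$ or $E^2=\Omega(Mn^5)=\Omega(n^8/r)$. Since $r\ge n^2$, both cases give $E=\Omega(n^4/\sqrt r)$. ∎

*Proof of (b).* Constants may depend on $\varepsilon$, and $n$ is large. Let $\Lambda=\max(1,E/n^{5/2})$. We may assume $\Lambda\le n^{1/42}$. By Lemma 4, there is an $M=O(\Lambda^2)$ such that the products with $\mu_t\ge M$ have at most $\varepsilon n^3$ triples. Note that $ME=O(\Lambda^3n^{5/2})=o(n^3)$.

The products with $\mu_t\le3$ have at most $3r\le(1-3\varepsilon)n^3$ triples. By Lemma 3 and (4), at least $\varepsilon n^3$ triples are therefore assigned to pure products with $4\le\mu_t<M$.

Choose one of these products with probability proportional to $\mu_t$. Then choose four distinct triples $x^1,\dots,x^4$ of it uniformly. Each $x^l$ is uniform on a set of at least $\varepsilon n^3$ triples. For $y=x^l$ this gives
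$$H(y)\ge3\log n-O(1),\qquad H(b_y)\ge2\log n-O(1),\qquad H(i_y\mid b_y)\ge\log n-O(1).$$
Let $x$ be another of the four triples. By Lemma 5, the left side of (6) is at most $2\log(ME)\le5\log n+6\log\Lambda+O(1)$. Since $H(x,y)\ge H(y)$, it follows that
$$H(i_x\mid b_y)\le6\log\Lambda+O(1).$$

Write $i_l$ and $b_l$ for $i_{x^l}$ and $b_{x^l}$. Conditioning on $b_l$, we get
$$H(i_l\mid i_1,\dots,i_{l-1})\ge H(i_l\mid b_l)-\sum_{l'<l}H(i_{l'}\mid b_l)\ge\log n-6(l-1)\log\Lambda-O(1).$$
Summing over $l$ gives $H(i_1,\dots,i_4)\ge4\log n-36\log\Lambda-O(1)$.

On the other hand, $(x^1,\dots,x^4)$ takes at most $n^3M^3$ values, so this entropy is at most $3\log n+6\log\Lambda+O(1)$. Hence $\Lambda=\Omega(n^{1/42})$, and $E=\Omega(n^{5/2+1/42})$. ∎

## References

[AV26] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

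[Juk10] S. Jukna. Entropy of operators or why matrix multiplication is hard for depth-two circuits. *Theory of Computing Systems* 46, 2010.

[KI26] S. Karunaratne and A. Idamekorala. 55 additions suffice for 3×3 matrix multiplication at rank 23. arXiv:2607.28676, 2026.

[KT00] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

[Lad76] J. D. Laderman. A noncommutative algorithm for multiplying 3×3 matrices using 23 multiplications. *Bull. Amer. Math. Soc.* 82, 1976.

[LW49] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55, 1949.

[MSS26] E. Mårtensson, P. Stankovski Wagner and J. Stapleton. A rank 23 algorithm for multiplying 3×3 matrices with an arithmetic complexity of 59. arXiv:2601.05272, 2026.

[Pan78] V. Y. Pan. Strassen's algorithm is not optimal. *FOCS*, 1978.

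[Pan81] V. Y. Pan. Fast matrix multiplication without APA-algorithms. Report STAN-CS-81-882, Stanford University, 1981.

[Pan14] V. Y. Pan. Matrix multiplication, trilinear decompositions, APA algorithms, and summation. arXiv:1412.1145, 2014.

[Per26] A. I. Perminov. So many ways to multiply 3×3 matrices: a large dataset of rank-23 schemes. arXiv:2611.31155, 2026.

[SB26] E. Solomonik and M. Bläser. Simultaneous matrix multiplication by tensor contraction aggregation. arXiv:2610.26563, 2026.

[Sch81] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.* 10, 1981.

[Sid26] G. Sidebottom. A 55-addition rank-23 scheme for 3×3 matrix multiplication via exact two-sided minimization. arXiv:2610.27451, 2026.

[Smi13] A. V. Smirnov. The bilinear complexity and practical approximation of matrix multiplication. *Comput. Math. Math. Phys.* 53, 2013.

[Str69] V. Strassen. Gaussian elimination is not optimal. *Numer. Math.* 13, 1969.

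[TRR26] T. S. Tomar, L.-M. Rousseau and I. Rudich. Optimal 3×3 matrix multiplication over $\mathbb Z$. arXiv:2612.19539, 2026.
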